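# Asymptotically Exact Sample Complexity of Trusted Predictions under Lipschitzness

Claude

*Autonomous unpublished manuscript*

**Abstract**

A point-wise valid learner assigns to every instance an interval for its conditional label probability, and with high probability all the intervals are correct at once. Ananthakrishnan, Ben-David, Lechner and Urner (2021) showed that, given a known Lipschitz constant, a large enough sample yields intervals of length at most $\gamma$ on a $\beta$ fraction of the population. We determine the required sample size, with its leading constant, as $\gamma\to0$ with the other parameters fixed. On every infinite compact doubling space, with no assumption on the marginal, it is $(2+o(1))D_\gamma\ln D_\gamma/((1-\beta)\gamma^2)$, where $D_\gamma$ is a capacity of the domain. On the Euclidean cube, the uniform distribution asymptotically attains this capacity if and only if the dimension is at most three. For each fixed distribution on the cube with a continuously differentiable labeling function, we also find the exact threshold for which instances can be trusted, up to vanishing mass. One learner attains both limits and is valid for all Lipschitz distributions at every sample size.

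## 1 INTRODUCTION

A user who acts on a single prediction needs a guarantee about that prediction. Ananthakrishnan et al. [2021] formalize this through *coverage sets* for the conditional labeling function (CLF). These sets must be *valid*, meaning that they contain the true label probability. They must also be *non-trivial*, meaning that they are short on most of the domain.

The strongest guarantee in that work, given by its Theorems 1 and 2, concerns $\lambda$-Lipschitz CLFs on $[0,1]^d$. A grid-based learner is point-wise valid and eventually non-trivial, whatever the marginal distribution. With the grid prescribed there, intervals of length $\gamma<1$ require at least $(\lambda/\gamma)^{8d}$ examples. The authors leave lower bounds as an open direction.

In this work we prove upper and lower bounds whose ratio tends to one as $\gamma\to0$. On the cube, the sample complexity is

$$(1+o(1))\,\frac{C_d\,\lambda^d}{1-\beta}\cdot\frac{\ln(1/\gamma)}{\gamma^{d+2}},\qquad C_1=6,\quad C_2=\frac{96}{\pi},\quad C_3=\frac{360}{\pi}.$$

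We obtain this from a description of the trusted region itself, which holds for arbitrary marginals on compact doubling spaces. We attach to each instance a number that we call its *evidence*. Where the labels are noisy and the Lipschitz bound is not tight, there are two exact thresholds. Evidence $1$ is what a learner needs against the worst CLF near the given one. Evidence $1/4$ is what a valid learner needs at the given CLF, if it has an accurate preliminary guess.

### 1.1 RELATED WORK

Without assumptions on the distribution, intervals for the CLF cannot in general shrink [Barber, 2020]. Under Lipschitzness, the order $\gamma^{-(d+2)}\ln(1/\gamma)$ is familiar from sup-norm estimation with regular designs [Stone, 1982], and we do not claim that order as new. Reeve et al. [2023] select regions on which a Hölder regression function provably exceeds a threshold. Aronow and Lopatto [2026] study confidence sets for binary regression that adapt to smoothness. Both works concern rates.

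Exact constants for sup-norm estimation go back to Korostelev [1993] and Donoho [1994], and to Bertin [2004] for random designs. The two works closest to ours are Gaïffas [2005] and Dümbgen [2003]. Gaïffas treats Gaussian regression on $[0,1]$ with a Hölder design density bounded away from zero. He obtains the sharp design-dependent constant and a corresponding band. Dümbgen obtains sharp derivative-dependent constants for bands around monotone or convex functions in white noise. Datta et al. [2024] extend this approach to several dimensions.

The sharp lower bounds of Gaïffas and Dümbgen concern the *largest* deviation over an interval. They do not apply to non-triviality, which allows long intervals on a set of positive mass. Moreover, our marginal is arbitrary, so the least favorable one has to be found.

Several of our tools come from earlier work. Inverting multiscale tests follows Dümbgen and Spokoiny [2001] and Dümbgen [2003]. The evidence is a normalized local modulus of the kind used for single functionals by Cai and Low [2004] and Armstrong and Kolesár [2018]. Our second testing rule is a one-step form of the masking method of Duan et al. [2020], which builds on Janson and Su [2016]. The threshold $1/4$ corresponds to the point $(3/4,1/4)$ on the sparse detection boundary [Ingster, 1997, Donoho and Jin, 2004], and we use the second moment method of that literature. The capacity is an inverse minimal energy, also known as maximum diversity [Leinster and Meckes, 2016].

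### 1.2 SUMMARY OF CONTRIBUTIONS

Throughout, the Lipschitz bound is known and the domain is compact and doubling. Validity holds for every sample size. The optimality statements are asymptotic as $\gamma\to0$.

- **Two thresholds for trust.** We give a learner that is valid at all instances simultaneously. We prove matching upper and lower bounds at evidence $1$ and at evidence $1/4$, uniformly over marginals. The lower bounds apply at points with noisy labels and a non-tight Lipschitz bound (Theorems 1–3).
- **Worst-case sample complexity.** We determine it up to a factor $1+o(1)$ on every infinite domain (Theorem 4). On the cube, the constant is explicit for $d\le3$. For $d\geq4$ it is strictly larger than the value given by uniform marginals (Theorem 5).
- **Fixed distributions.** On the cube, for any marginal and any continuously differentiable CLF, we give an explicit threshold for trust in terms of density, label variance and gradient. Our learner attains it without knowing the distribution, and no valid learner improves it (Theorem 6).

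## 2 SETUP

Let $(\mathcal X,\mathrm{dist})$ be a compact metric space. We assume that it is *doubling*: every ball is covered by a bounded number of balls of half its radius. Examples are compact subsets of $\mathbb R^d$, also under the metric $|x-y|^s$ for $s\in(0,1)$. Fix $\lambda>0$ and put $\rho=\lambda\cdot\mathrm{dist}$. Diameters and closed balls $B(x,r)$ refer to $\rho$.

We write a distribution on $\mathcal X\times\{0,1\}$ as $P=(\mu,f)$, where $\mu$ is the marginal and $f(x)=\mathbb P[Y=1\mid X=x]$ is the CLF. We call $P$ *Lipschitz* if $|f(x)-f(y)|\le\rho(x,y)$ for all $x,y$. We write $\sigma^2(x)=f(x)(1-f(x))$.

A *learner* maps an i.i.d. sample $(X_i,Y_i)_{i\le m}$ to closed intervals $I(x)\subseteq[0,1]$, one for each $x$. It may be randomized, and the endpoints are assumed jointly measurable. The next two definitions follow Ananthakrishnan et al. [2021].

**Definition 1 (Validity).** The output is *valid* for $P$ if $f(x)\in I(x)$ for $\mu$-almost all $x$. A learner is *$\delta$-valid* if, for every Lipschitz $P$ and every $m$, its output is valid with probability at least $1-\delta$.

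**Definition 2 (Trusted region and success).** The *trusted region* is $R_\gamma=\{x:|I(x)|\le\gamma\}$. A learner *succeeds* on $P$ if, with probability greater than $1-\delta$, its output is valid and $\mu(R_\gamma)\ge\beta$. The *sample complexity* $m^*(\beta,\gamma,\delta)$ is the least $m_0$ such that some learner succeeds on every Lipschitz $P$ for all $m\ge m_0$.

To place an interval of length $\gamma$ around $f(x)$, a learner must rule out raising $f(x)$ by some $s$ and lowering it by $\gamma-s$. Define

$$\rho_x^\pm(y)=\rho(x,y)\pm(f(y)-f(x))\ge0.$$

The smallest such changes that preserve Lipschitzness have magnitudes $(s-\rho_x^+)_+$ and $(\gamma-s-\rho_x^-)_+$.

**Definition 3 (Evidence).** Let $c\in(0,1/4]$ and $T=m\gamma^2>1$. Put

$$W(x)=\max_{0\le s\le\gamma}\min\left\{\int_{B(x,\gamma/c)}(s-\rho_x^+)_+^2\,d\mu,\ \int_{B(x,\gamma/c)}(\gamma-s-\rho_x^-)_+^2\,d\mu\right\}.\tag{1}$$

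The *evidence* at $x$ is

$$e_c(x)=\frac{m\,W(x)}{2\max\{\sigma^2(x),c\}\,\ln T}.$$

A point $x$ is *$c$-regular* if $\sigma^2(x)\ge c$ and $|f(y)-f(x)|\le(1-c)\rho(x,y)$ for all $y$.

At a $c$-regular point, neither truncation by $c$ has any effect.

## 3 LIPSCHITZNESS ON DOUBLING SPACES

For $r>0$, let $\mathcal Q(r)$ be the Voronoi partition of a maximal set whose pairwise distances exceed $r/2$. Ties, here and below, are broken in a fixed order. Each cell $C$ has a center $z_C$ and diameter at most $r$. A set of diameter at most $ar$ meets at most $N(a)$ cells, where the integer $N(a)$ depends only on $a$ and the doubling constant.

The learner works with scales $r_k=2^k/\sqrt m$ and resolutions $j$, for integers $k,j\geq1$. The *window* of $C\in\mathcal Q(2^{-j}r_k)$ is $B_C=B(z_C,2^jr_k)$. Put

$$\chi_j=N(4^{j+1}),\qquad M_j=(2^j+1)^{\chi_j},\qquad \alpha_{k,j}=\frac{\delta}{8k(k+1)2^j\chi_jM_j}.$$

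A window meets at most $\chi_j$ windows, itself included, and so at most $\chi_j$ cells. A cell is *active* if its window contains at least $m4^{-k}$ sample points. Hence at most $\chi_j4^k$ cells are active.

A *test* is a triple $(C,t,\phi)$. Its *level* $t$ lies in $\{0,1/m,\dots,1\}$. Its *weight* $\phi$ takes values in $\{0,2^{-j},\dots,1\}$, is constant on cells and vanishes outside $B_C$. There are at most $M_j$ weights for each cell. The test has statistic and reference function

$$Z=\sum_i\phi(X_i)Y_i,\qquad g_0(y)=(t-\rho(z_C,y))_+.$$

Write $\mathbb P_g$ for probability when the instances are held fixed and the labels are independent with means $g(X_i)$. We use two events in the space of label vectors:

- $\mathrm{Low}(\alpha)$ is the largest event of the form $\{Z\le b\}$ with $\mathbb P_{g_0}$-probability at most $\alpha$.
- $\mathrm{High}(\alpha)$ is the smallest event of the form $\{Z\ge b\}$ with $\mathbb P_{g_0}$-probability at least $\alpha$.

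The learner may also receive a *pilot*. This is an arbitrary guess $\tilde f:G\to\mathbb R$ of the CLF on a set $G\subseteq\mathcal X$, chosen independently of the sample. Running without a pilot means $G=\emptyset$.

> **Algorithm 1: Multiscale CLF-coverage learner**
>
> **Input:** sample, $\lambda$, $\delta$, pilot $\tilde f$.
>
> For all $k,j\ge1$ with $4^k\le m$ and $M_j\le m$, apply both rules.
>
> **Rule 1.** For each test at an active cell, record $(z_C,t)$ if $\mathrm{Low}(\alpha_{k,j}4^{-k})$ occurs.
>
> **Rule 2.** Say that a test *passes* on $\mathrm{Low}(\alpha_{k,j}2^{-k/2})$ and *alarms* on $\mathrm{High}(2^{-k/2})$. Let $\bar g$ be $\tilde f+2^{-j}r_k$ clipped to $[0,1]$.
>
> 1. Call a test at an active cell with $B_C\subseteq G$ *promising* if $\mathbb P_{\bar g}[\text{pass}]\ge1-1/k$ and $\mathbb P_{\bar g}[\text{alarm}]\le4^{-k}/k$.
> 2. At each cell that has a promising test, select one of smallest level.
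> 3. If no selected test for this pair $(k,j)$ alarms, record $(z_C,t)$ for every selected test that passes.
>
> Let $U(x)$ be the minimum of $1$ and of $t+\rho(x,z)$ over all records $(z,t)$. Compute $U'$ in the same way from the labels $1-Y_i$ and the pilot $1-\tilde f$.
>
> **Return** $I(x)=[1-U'(x),U(x)]$, or $\{U(x)\}$ if this is empty.

The algorithm does not use $\beta$, $\gamma$ or $\mu$. We first state its validity. All proofs are in the appendix.

**Theorem 1.** *For every Lipschitz $P$, every pilot and every $m$, with probability at least $1-\delta/2$, Algorithm 1 satisfies $f(x)\in I(x)$ for all $x\in\mathcal X$.*

In the next two theorems, $c,\eta,\epsilon\in(0,1/4]$ and $\delta\in(0,1)$ are fixed. The conclusions hold for every Lipschitz $P$ once $\gamma$ is small enough and $T=m\gamma^2$ is large enough. How small and how large depends only on these four parameters and the doubling constant.

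**Theorem 2.** *Algorithm 1 has the following guarantees.*

*(a) With any pilot, or none, $\ \mathbb E\,\mu(\{e_c\ge1+\eta\}\setminus R_\gamma)\le\epsilon$.*

*(b) There is $\zeta>0$, depending only on $c,\eta,\epsilon$ and the doubling constant, such that if $|\tilde f-f|\le\zeta\gamma$ on $G$, then*

$$\mathbb E\,\mu\Big(\big\{x:\ e_c(x)\ge\tfrac14+\eta,\ \ \sigma^2(x)\ge c,\ \ B(x,\gamma/\zeta)\subseteq G\big\}\setminus R_\gamma\Big)\le\epsilon.$$

Neither threshold can be lowered, even by a learner designed for the given $P$ and $\gamma$.

**Theorem 3.** *For $P=(\mu,f)$, let $H_\theta$ be the set of $c$-regular points with $e_c(x)\le\theta-\eta$.*

*(a) For every learner there is a Lipschitz distribution $(\mu,g)$ with $|g-f|\le2\gamma$ under which*

$$\mathbb P\big[\text{the output is valid and }\mu(R_\gamma\cap H_1)>\epsilon\big]\le\epsilon.$$

*(b) For every $\delta$-valid learner, under $P$ itself,*

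$$\mathbb P\big[\mu(R_\gamma\cap H_{1/4})>\epsilon\big]\le\delta+\epsilon.$$

Consequently, Algorithm 1 competes with every valid learner even without a pilot.

**Corollary 1.** *Fix $\eta,\epsilon>0$ and a Lipschitz $P$ for which almost every point is $c$-regular for some $c$. Let $R'_\gamma$ be the trusted region of any $\delta$-valid learner on $m$ examples. Let $R_\gamma$ be that of Algorithm 1, without a pilot, on $\lceil(4+\eta)m\rceil$ examples. As $\gamma\to0$ and $m\gamma^2\to\infty$,*

$$\limsup\ \mathbb P\big[\mu(R'_\gamma\setminus R_\gamma)>\epsilon\big]\le\delta.$$

The hypothesis holds for every marginal if $0<f<1$ and the true Lipschitz constant is smaller than $\lambda$.

## 4 WORST-CASE MARGINALS

The hardest marginal keeps the evidence low on as much mass as possible. This leads to an energy minimization problem.

**Definition 4 (Capacity).** Let $K(x,y)=(1-2\rho(x,y)/\gamma)_+^2$. The *capacity* $D_\gamma$ is given by

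$$\frac1{D_\gamma}=\inf_\nu\iint K(x,y)\,d\nu(x)\,d\nu(y),$$

where $\nu$ ranges over probability measures on $\mathcal X$.

**Theorem 4.** *Let $\mathcal X$ be an infinite compact doubling space. Fix $\lambda>0$ and $\beta,\delta\in(0,1)$. As $\gamma\to0$,*

$$m^*(\beta,\gamma,\delta)=(1+o(1))\,\frac{2D_\gamma\ln D_\gamma}{(1-\beta)\gamma^2}.$$

*Algorithm 1 attains this without a pilot. The lower bound holds even if the learner is told the marginal.*

We now evaluate this on the cube. Let $V_d$ be the volume of the Euclidean unit ball, and put

$$C_d^0=\frac{2^d\,d(d+1)(d+2)}{V_d}.$$

Let $\pi_d$ be the largest asymptotic number of points per unit volume in a subset of $\mathbb R^d$ with pairwise distances at least $1$. This is $2^d/V_d$ times the optimal sphere packing density.

**Theorem 5.** *Let $\mathcal X=[0,1]^d$ with the Euclidean metric. There is a constant $C_d$ such that, for fixed $\lambda,\beta,\delta$ and $\gamma\to0$,*

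$$m^*(\beta,\gamma,\delta)=(1+o(1))\,\frac{C_d\lambda^d}{1-\beta}\cdot\frac{\ln(1/\gamma)}{\gamma^{d+2}}.$$

*We have $C_d=C_d^0$ for $d\le3$, and $C_d>C_d^0$ for $d\ge4$. In every dimension,*

$$1\le\frac{C_d}{2^{d+1}d\,\pi_d}\le2(d+2)^2.$$

The value $C_d^0$ corresponds to uniform $\nu$. From dimension four on, a density that oscillates at scale $\gamma/\lambda$ is harder.

## 5 FIXED DISTRIBUTIONS ON THE CUBE

In this section $\mathcal X=[0,1]^d$ is Euclidean and $P$ stays fixed as $\gamma\to0$. When the CLF is continuously differentiable, a small part of the sample gives a pilot accurate enough for Theorem 2(b).

> **Algorithm 2: Coverage learner with learned pilots**
>
> **Input:** sample, $\lambda$, $\delta$.
>
> Run Algorithm 1 on the whole sample, without a pilot and with parameter $\delta/2$.
>
> Put $\varepsilon_m=(\ln m/m)^{1/(d+2)}$. For each integer $2\le\ell\le\ln m$:
>
> 1. Set aside the first $n=\lfloor m/\ell\rfloor$ examples. Divide $\mathcal X$ into cubes of side $h=1/\lceil1/(\ell^4\varepsilon_m)\rceil$.
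> 2. For a cube $Q$ with center $o$, put $\psi(x)=(1,(x-o)/h)$. Let $n_Q$ be the number of set-aside instances in $Q$, and let $\Psi_Q$ be the sum of $\psi\psi^\top$ over them.
> 3. Keep $Q$ if $n_Q\ge nh^d/\ell$ and all eigenvalues of $\Psi_Q$ are at least $n_Q/24$. On each kept cube, let the pilot be the affine least squares fit to its set-aside examples.
> 4. Run Algorithm 1 on the other $m-n$ examples, with this pilot and parameter $\delta2^{-\ell}$.
>
> **Return** the intersection of the intervals from all runs, or $\{0\}$ if it is empty.

By Theorem 1, Algorithm 2 covers $f$ everywhere with probability at least $1-\delta/2$, for every Lipschitz $P$. Because of its first run, it also attains the bound of Theorem 5.

Let $p$ be the density of the absolutely continuous part of $\mu$. Let $\mathcal X_0$ be the set of interior points $x$ at which $f$ is differentiable, $0<p(x)<\infty$, and $|\mu-p(x)\mathrm{Leb}|(B(x,r))=o(r^d)$. By the theorems of Rademacher and Lebesgue, the restriction of $\mu$ to $\mathcal X_0$ is its absolutely continuous part.

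**Definition 5 (Local difficulty).** For $x\in\mathcal X_0$, let

$$\kappa(x)=C_d^0\,\lambda^d\;\frac{4f(x)(1-f(x))}{p(x)}\left(1-\frac{|\nabla f(x)|^2}{\lambda^2}\right)^{(d+1)/2}.$$

Elsewhere let $\kappa(x)=0$.

**Theorem 6.** *Fix a Lipschitz $P$ on $[0,1]^d$, a constant $a>0$ and $\delta\in(0,1)$. Let $m=\lceil a\gamma^{-(d+2)}\ln(1/\gamma)\rceil$ and $\gamma\to0$.*

*(a) Algorithm 2 satisfies $\mathbb E\,\mu(\{\kappa<a\}\setminus R_\gamma)\to0$.*

*(b) If $f\in C^1([0,1]^d)$, it satisfies $\mathbb E\,\mu(\{\kappa<4a\}\setminus R_\gamma)\to0$.*

*(c) For any $\delta$-valid learners, which may depend on $P$ and $\gamma$, and every $\epsilon>0$,*

$$\limsup\ \mathbb P\big[\mu(R_\gamma\cap\{\kappa>4a\})>\epsilon\big]\le\delta.$$

For a $C^1$ CLF, parts (b) and (c) identify the largest attainable trusted region, up to vanishing mass and the level set $\{\kappa=4a\}$.

## 6 COMPARING SAMPLE COMPLEXITIES

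The distributions that force the worst-case bound change with $\gamma$. Every fixed distribution with a $C^1$ CLF is easier.

**Corollary 2.** *In the setting of Theorem 6, let $\beta\in(0,1)$, $\delta<1/2$ and $a_0=C_d^0\lambda^d/(4(1-\beta))$. If $a>a_0$, then Algorithm 2 succeeds on each fixed Lipschitz $P$ with a $C^1$ CLF for all small enough $\gamma$. If $a<a_0$, there is a fixed $P$ with constant CLF on which no $\delta$-valid learner succeeds for small $\gamma$.*

The constant $a_0$ is exactly a quarter of the worst-case constant for $d\le3$, and less than a quarter for $d\ge4$.

We can also compare interval lengths for $d=1$. The band of Gaïffas [2005], for Gaussian noise of variance $\sigma^2$, has asymptotic length $2(\sigma^2\lambda\ln m/(m\,p(x)))^{1/3}$. With $\sigma^2=f(x)(1-f(x))$, the threshold in Theorem 6(b) corresponds to this length multiplied by

$$\left(\frac{1-f'(x)^2/\lambda^2}{4}\right)^{1/3}\le0.63.$$

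This is consistent with his lower bound, which concerns the worst function and the worst point.

## 7 CONCLUSION

We determined the sample complexity of point-wise valid CLF-coverage learning under Lipschitzness to first order as $\gamma\to0$, on every infinite compact doubling space. On the cube, we also determined the best trusted region for each distribution with a $C^1$ CLF.

Our estimates do not give useful rates for the $o(1)$ terms. For $d\ge4$, we characterize $C_d$ by an energy problem and have no closed form. For fixed CLFs that are only Lipschitz, we do not know how much of the gap between Theorem 6(a) and (c) a single learner can close.

## A VALIDITY

**Proof of Theorem 1.** Condition on the instances and the pilot. This fixes the active cells and the selected tests. Fix $k,j$, write $\alpha=\alpha_{k,j}$, and consider the computation of $U$.

Call a test *false* if $f(z_C)\ge t$. Then $f\ge g_0$ everywhere. Since $Z$ is nondecreasing in each label, a false test satisfies

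$$\mathbb P_f[\mathrm{Low}(\tau)]\le\tau\le\mathbb P_f[\mathrm{High}(\tau)]\qquad\text{for all }\tau\in(0,1).\tag{2}$$

*Rule 1.* For fixed $C$ and $\phi$, the events $\mathrm{Low}(\alpha4^{-k})$ at the different levels are nested. Their union over the false levels therefore has probability at most $\alpha4^{-k}$. Summing over active cells and weights, Rule 1 records a false test with probability at most $\chi_jM_j\alpha$.

*Rule 2.* Color the cells greedily with $\chi_j$ colors so that windows of the same color are disjoint. The selected false tests of one color have independent statistics. Let $b_i$ be their alarm probabilities. By (2), test $i$ passes with probability at most $\alpha b_i$. The probability that one of them passes and none alarms is at most

$$\sum_i\alpha b_i\prod_{l\ne i}(1-b_l)=\alpha\,\mathbb P_f[\text{exactly one of them alarms}]\le\alpha.$$

So Rule 2 records a false test with probability at most $\chi_j\alpha$.

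Summing over both rules, both endpoints and all $k,j$ gives at most $4\sum_{k,j}\chi_jM_j\alpha_{k,j}\le\delta/2$. If no false test is recorded, Lipschitzness gives $1-U'\le f\le U$ everywhere. ∎

## B NON-TRIVIALITY

In the proofs of Theorems 2 and 3, asymptotic notation refers to $\gamma\to0$ and $T\to\infty$. It is uniform over distributions, points and learners.

**Lemma 1.** *Let $A=32N(16/c)/\epsilon$.*

*(i) For each $x$ there is $s\in[0,\gamma]$ at which both integrals in (1) equal $W(x)$.*

*(ii) For each $x$, $\ W(x)\ge\int(\gamma/2-\rho(x,y))_+^2\,d\mu(y)$.*

*(iii) Outside a set of mass at most $\epsilon/2$,*

$$\gamma^2\mu(B(x,2\gamma/c))\le A\,W(x).\tag{3}$$

We call the points satisfying (3) *typical*.

*Proof.* (i) Both integrals are continuous in $s$. The first is nondecreasing and vanishes at $0$. The second is nonincreasing and vanishes at $\gamma$. They cross, and a crossing maximizes their minimum.

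(ii) Let $\psi=(\gamma/2-\rho(x,\cdot))_+$. For every $s$,

$$\int\psi\,(s-\rho_x^+)\,d\mu+\int\psi\,(\gamma-s-\rho_x^-)\,d\mu=2\int\psi^2d\mu.$$

The first term is nonpositive at $s=0$, and the second is nonpositive at $s=\gamma$. So at some $s$ both equal $\int\psi^2d\mu$. By Cauchy–Schwarz, both integrals in (1) are then at least $\int\psi^2d\mu$.

(iii) Let $Q(x)$ be the cell of $\mathcal Q(\gamma/4)$ containing $x$. By Fubini's theorem,

$$\int\frac{\mu(B(x,2\gamma/c))}{\mu(Q(x))}\,d\mu(x)\le\int\#\{Q:Q\cap B(y,2\gamma/c)\ne\emptyset\}\,d\mu(y)\le N(16/c).$$

By (ii), $W(x)\ge\gamma^2\mu(Q(x))/16$. Markov's inequality finishes the proof. ∎

We will use Kolmogorov's converse exponential inequality [Ledoux and Talagrand, 1991, Lemma 8.1]. For every $\xi>0$ there is $K_\xi$ with the following property. If $S$ is a sum of independent centered variables bounded by $1$ in absolute value, with total variance $b^2$, then

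$$\mathbb P[S>u]\ge\exp\!\big(-(1+\xi)u^2/(2b^2)\big)\qquad\text{whenever }K_\xi b\le u\le b^2/K_\xi.\tag{4}$$

**Proof of Theorem 2.** Choose $j$ with $2^j\ge16/c$ and $8A2^{-j}\le\eta/4$. Put $\zeta=2^{-j}/8$ and $\Delta=2^{-j}\gamma$. Choose $k$ with $\gamma/8<r_k\le\gamma/4$. Then $T/64<4^k\le T/16$ and $\alpha_{k,j}=T^{-o(1)}$. Eventually the algorithm uses the pair $(k,j)$, and $1/m\le\Delta/4$.

Let $\theta=1$ in part (a) and $\theta=1/4$ in part (b). Fix a typical point $x$ of the set in question, and take $s$ from Lemma 1(i). We will show that

$$U(x)\le f(x)+s\quad\text{with probability }1-o(1).\tag{5}$$

The same argument for flipped labels gives $1-U'(x)\ge f(x)-(\gamma-s)$. Thus $x\in R_\gamma$ with probability $1-o(1)$. Integrating over $x$ and using Lemma 1(iii) then proves the theorem. Since $U\le1$, we may assume $f(x)+s<1$.

*Step 1: choice of a test.* Let $C\in\mathcal Q(2^{-j}r_k)$ contain $x$. The cells of this partition have diameter at most $\Delta/4$. Let $t$ be the largest multiple of $1/m$ with

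$$t+\rho(x,z_C)\le f(x)+s.\tag{6}$$

Put $u=s-\rho_x^+$. This function is $2$-Lipschitz and at most $\gamma$. On each cell meeting $B(x,\gamma/c)$, let $\phi$ be the infimum of $(u-2\Delta)_+/\gamma$ over the cell, rounded down to a multiple of $2^{-j}$. Elsewhere let $\phi=0$.

The weight $\phi$ vanishes outside $B(x,\gamma/c+\Delta/4)$. This ball lies in both $B(x,2\gamma/c)$ and $B_C$. On $B(x,\gamma/c)$ we have $0\le u_+/\gamma-\phi\le4\cdot2^{-j}$. By (3),

$$\gamma^2\!\int\phi^2d\mu\ge W(x)-8\cdot2^{-j}\gamma^2\mu(B(x,\gamma/c))\ge(1-\eta/4)W(x).\tag{7}$$

Let $g$ be any $[0,1]$-valued function with $f\le g\le f+\Delta/2$ on $B_C$. Wherever $\phi(y)>0$,

$$t-\rho(z_C,y)-g(y)\ge u(y)-2\rho(x,z_C)-\frac1m-\frac\Delta2\ge u(y)-2\Delta\ge\gamma\phi(y).\tag{8}$$

By (7), $\phi$ is not identically zero. So (8) gives $t>0$, and $(C,t,\phi)$ is a test.

*Step 2: the instances.* Put $\Sigma=\sum_i\phi(X_i)^2$ and $\bar\sigma^2=\max\{\sigma^2(x),c\}$. By (7) and $e_c(x)\ge\theta+\eta$,

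$$\gamma^2\,\mathbb E\Sigma\ge2(1-\eta/4)(\theta+\eta)\,\bar\sigma^2\ln T.$$

Here $(1-\eta/4)(\theta+\eta)>\theta+\eta/2$. Also $\mathrm{Var}\,\Sigma\le\mathbb E\Sigma$ and $\mathbb E\Sigma\to\infty$. By Chebyshev's inequality, with probability $1-o(1)$,

$$\gamma^2\Sigma\ge2(\theta+\eta/2)\,\bar\sigma^2\ln T.\tag{9}$$

Condition on instances satisfying (9). The window $B_C$ contains at least $\Sigma$ sample points, and eventually $\Sigma\ge64/\gamma^2\ge m4^{-k}$. So $C$ is active.

*Step 3: the labels.* For $b>0$, put $\mathrm{dev}(b)=\bar\sigma\sqrt{2b\,\Sigma\ln T}$. By (8) and (9),

$$\mathbb E_{g_0}Z-\mathbb E_gZ\ge\gamma\Sigma\ge\mathrm{dev}(\theta+\eta/2).\tag{10}$$

Where $\phi>0$, both $g_0$ and $g$ are within $O(\gamma)$ of $f(x)$. Under either of them, $Z$ therefore has variance $(\sigma^2(x)+O(\gamma))\Sigma$. For fixed $b$, (9) gives $\mathrm{dev}(b)=O(\gamma\Sigma)$. By Bernstein's inequality, under either law, a deviation of at least $\mathrm{dev}(b)$ from the mean has probability at most $T^{-b+o(1)}$.

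The event $\mathrm{Low}(\alpha_{k,j}4^{-k\theta})$ has nominal probability $T^{-\theta-o(1)}$. It therefore contains $\{Z\le\mathbb E_{g_0}Z-\mathrm{dev}(\theta+\eta/4)\}$. Put $b_0=(\sqrt{\theta+\eta/2}-\sqrt{\theta+\eta/4})^2>0$. By (10),

$$\mathbb P_g[\mathrm{Low}(\alpha_{k,j}4^{-k\theta})]\ge1-T^{-b_0+o(1)}\ge1-1/k.\tag{11}$$

For part (a), take $g=f$. Rule 1 records $(z_C,t)$ with probability $1-o(1)$, and (6) gives (5).

*Step 4: the alarms.* In part (b) we have $B_C\subseteq B(x,\gamma/\zeta)\subseteq G$. The accuracy of the pilot gives $f\le\bar g\le f+\Delta/2$ on $G$. So Step 3 applies with $g=\bar g$.

Choose $b<1/4$ with $\sqrt b+\sqrt{1/4+\eta/2}>1$. Since now $\bar\sigma^2=\sigma^2(x)$, inequality (4) gives

$$\mathbb P_{g_0}[Z\ge\mathbb E_{g_0}Z+\mathrm{dev}(b)]\ge T^{-b-o(1)}\ge2^{-k/2}.$$

The alarm event is thus contained in the event on the left. By (10) and Bernstein's inequality,

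$$\mathbb P_{\bar g}[\text{alarm}]\le T^{-(\sqrt b+\sqrt{1/4+\eta/2})^2+o(1)}\le4^{-k}/k.$$

Together with (11), this shows that our test is promising. So the test selected at $C$ has level at most $t$.

Because $f\le\bar g$ on $G$, replacing $\bar g$ by $f$ can only increase pass probabilities and decrease alarm probabilities. Under $f$, the test selected at $C$ passes with probability at least $1-1/k$. The probability that any selected test for $(k,j)$ alarms is at most $\chi_j4^k\cdot4^{-k}/k=o(1)$. This proves (5). ∎

## C LOWER BOUNDS

**Proof of Theorem 3.** Let $\theta\in\{1,1/4\}$, and let $H'$ be the set of typical points of $H_\theta$. If $\mu(H')=0$, both claims follow from Lemma 1(iii), so assume otherwise.

*Step 1: bumps.* Put $\xi=\eta/(16A)$. For each $C\in\mathcal Q(\xi\gamma)$ with $\mu(C\cap H')>0$, choose $z\in C\cap H'$ and take $s$ from Lemma 1(i) at $z$. Introduce two indices $i=(C,\pm)$. Both have center $z_i=z$, weight $w_i=\mu(C\cap H')$ and ball $B_i=B(z,2\gamma/c)\supseteq C$. Their bumps are

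$$h_{(C,+)}=(s+2\xi\gamma-\rho_z^+)_+,\qquad h_{(C,-)}=-(\gamma-s+2\xi\gamma-\rho_z^-)_+.$$

We have $|h_i|\le2\gamma$. Regularity gives $\rho_z^\pm\ge c\rho(z,\cdot)$, so $h_i$ vanishes outside $B_i$. On $C$,

$$h_{(C,+)}-h_{(C,-)}\ge\gamma+4\xi\gamma-2\rho(z,\cdot)>\gamma.\tag{12}$$

By Lemma 1(i) and (3),

$$\int h_i^2\,d\mu\le W(z)+8\xi\gamma^2\mu(B_i)\le(1+\eta/2)W(z).$$

On $B_i$ we have $\sigma^2=(1+o(1))\sigma^2(z)$, and eventually $0<f+h_i<1$. For functions supported on these balls, define $\langle h,h'\rangle=m\int hh'/\sigma^2\,d\mu$. Since $(1+\eta/2)(\theta-\eta)<\theta-\eta/2$, eventually

$$\|h_i\|^2\le2(\theta-\eta/2)\ln T.\tag{13}$$

Finally, $e_c(z)\le1$ gives $W(z)\le\ln T/(2m)$. So (3) gives

$$w_i\le\mu(B_i)\le A\ln T/T.\tag{14}$$

*Step 2: a prior.* Two indices *conflict* if their centers are within distance $6\gamma/c$. Each index conflicts with at most $\chi=2N(12/(c\xi))$ indices, itself included. A *configuration* $\omega$ is a set of indices in which no two distinct members conflict. Put $h_\omega=\sum_{i\in\omega}h_i$ and $f_\omega=f+h_\omega$. The balls of a configuration are disjoint, so $|h_\omega|\le2\gamma$.

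We check that $f_\omega$ is Lipschitz. Adding an upward bump takes the maximum of $f$ and the cone $f(z)+s+2\xi\gamma-\rho(z,\cdot)$. Adding a downward bump takes the minimum of $f$ and the cone $f(z)-(\gamma-s+2\xi\gamma)+\rho(z,\cdot)$. At distance more than $4\gamma/c$ from $z$, the latter cone exceeds $f$ by at least $2\gamma$. It therefore does not cut any other bump of $\omega$. So $f_\omega$ is obtained from $f$ by taking first maxima and then minima with $1$-Lipschitz functions.

Put $q_i=T^{\theta-\eta/4}w_i$. By (14) and $\sum_iw_i\le2$,

$$\max_iq_i\le T^{\theta-1-\eta/4+o(1)}=o(1),\qquad\sum_iq_i\le2T^{\theta-\eta/4}.\tag{15}$$

Draw a configuration $\omega$ with probability proportional to $\prod_{i\in\omega}q_i$, and then draw the sample from $(\mu,f_\omega)$. Call the joint law $\mathbb M$. Deleting a fixed set $J$ from the configurations that contain it is injective, so

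$$\mathbb M[J\subseteq\omega]\le\prod_{i\in J}q_i.\tag{16}$$

Let $\Lambda_i$ be the likelihood ratio of the sample under $(\mu,f+h_i)$ against $P$. Since the balls are disjoint, the likelihood ratio for $f_\omega$ is $\prod_{i\in\omega}\Lambda_i$.

*Step 3: most unused bumps remain plausible.* Call $i$ *free* if it conflicts with no member of $\omega$. By (15) and (16), each $i$ is free with probability $1-o(1)$. Given any $\omega$ for which $i$ is free, $f_\omega=f$ on $B_i$. So $\Lambda_i$ then has the same law as under $P$.

Under $P$, $\Lambda_i$ is a product of $m$ independent copies of $1+V$, where $V=h_i(X)(Y-f(X))/\sigma^2(X)$ for $X\in B_i$ and $V=0$ otherwise. We have $\mathbb EV=0$, $|V|=O(\gamma)$ and $m\mathbb EV^2=\|h_i\|^2$. By (13), $\ln\Lambda_i$ has mean at least $-(\theta-\eta/2+o(1))\ln T$ and variance $O(\ln T)$.

Call $i$ *good* if it is free and $\Lambda_i\ge T^{-(\theta-\eta/3)}$. By Chebyshev's inequality, each $i$ is good with probability $1-o(1)$. By Markov's inequality,

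$$\mathbb M\Big[\sum_{i\text{ not good}}w_i>\epsilon/4\Big]=o(1).\tag{17}$$

*Step 4: inserting a bump.* Let $E$ be the set of indices $i=(C,\pm)$ such that $f(y)+h_i(y)\notin I(y)$ on a subset of $C$ of positive mass. The set $E$ is determined by the output. If the output is valid for $(\mu,f_\omega)$, then $\omega\cap E=\emptyset$.

Fix the sample and the learner's internal randomness. Consider the pairs $(\omega,i)$ with $\omega\cap E=\emptyset$ and $i\in E$ free. The map $(\omega,i)\mapsto\omega\cup\{i\}$ is a bijection from these pairs onto the configurations with exactly one member in $E$. It multiplies the joint density by $q_i\Lambda_i$. Therefore

$$\mathbb E_{\mathbb M}\Big[\mathbb 1[\omega\cap E=\emptyset]\sum_{i\in E,\ i\text{ free}}q_i\Lambda_i\Big]=\mathbb M\big[|\omega\cap E|=1\big]\le1.\tag{18}$$

Suppose $\mu(R_\gamma\cap H_\theta)>\epsilon$, so that $\mu(R_\gamma\cap H')>\epsilon/2$. By (12), each cell that meets $R_\gamma\cap H'$ in positive mass has an index in $E$. Hence $\sum_{i\in E}w_i>\epsilon/2$. Outside the event in (17), the sum in (18) is then at least $T^{\eta/12}\epsilon/4$. It follows that

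$$\mathbb M\big[\text{valid and }\mu(R_\gamma\cap H_\theta)>\epsilon\big]\le o(1)+\frac4\epsilon T^{-\eta/12}=o(1).\tag{19}$$

For $\theta=1$, the same bound holds conditionally on some $\omega$. Taking $g=f_\omega$ proves (a).

*Step 5: indistinguishability for $\theta=1/4$.* Let $\bar\Lambda$ be the likelihood ratio of the sample under $\mathbb M$ against $P^m$. For independent configurations $\omega,\omega'$ from the prior,

$$\mathbb E_{P^m}\bar\Lambda^2=\mathbb E\big(1+\langle h_\omega,h_{\omega'}\rangle/m\big)^m\le\mathbb E\exp\langle h_\omega,h_{\omega'}\rangle.$$

Let $n$ count the members of $\omega$ that conflict with a member of $\omega'$, and define $n'$ symmetrically. Only these members contribute to the inner product. Bumps in one configuration are orthogonal, and $\|h_i\|^2\le\frac12\ln T$ by (13). So $\langle h_\omega,h_{\omega'}\rangle\le\frac14(n+n')\ln T$. By the arithmetic-geometric mean inequality and symmetry, $\mathbb E_{P^m}\bar\Lambda^2\le\mathbb E\,T^{n/2}$.

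For a fixed index set $F$ and $b\ge1$, inequality (16) gives

$$\mathbb E\,b^{|\omega\cap F|}=\sum_{J\subseteq F}(b-1)^{|J|}\,\mathbb M[J\subseteq\omega]\le\exp\Big((b-1)\sum_{i\in F}q_i\Big).\tag{20}$$

Put $\tau=T^{1/2}\chi\max_iq_i$. By (15), $\tau\le T^{-1/4-\eta/4+o(1)}$. Apply (20) first to $\omega$, with $F$ the set of at most $\chi|\omega'|$ indices that conflict with $\omega'$. Then apply it to $\omega'$, with $F$ the set of all indices. This gives

$$\mathbb E\,T^{n/2}\le\mathbb E\,e^{\tau|\omega'|}\le\exp\Big((e^\tau-1)\sum_iq_i\Big)\le\exp\big(T^{-\eta/2+o(1)}\big)=1+o(1).$$

The laws of the sample under $\mathbb M$ and $P^m$ are thus at total variation distance $o(1)$. A $\delta$-valid learner is invalid with $\mathbb M$-probability at most $\delta$. By (19), the event $\mu(R_\gamma\cap H_{1/4})>\epsilon$ has probability at most $\delta+o(1)$ under $\mathbb M$, and hence also under $P^m$. ∎

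**Proof of Corollary 1.** Choose $c$ so that the points that are not $c$-regular have mass at most $\epsilon/3$. Choose $\eta'>0$ with $(4+\eta)(1/4-\eta')>1+\eta'$. Enlarging the sample multiplies every evidence by the same factor $4+\eta+o(1)$. So each $c$-regular point has evidence at most $1/4-\eta'$ for the smaller sample, or at least $1+\eta'$ for the larger one. Apply Theorem 3(b) to the first set, and Theorem 2(a) with Markov's inequality to the second. Both apply with arbitrarily small error parameter, which gives the claim. ∎

## D WORST-CASE SAMPLE COMPLEXITY

Write $K\nu(x)=\int K(x,y)\,d\nu(y)$ and $\mathcal E(\nu)=\int K\nu\,d\nu$. We record three facts.

- $D_\gamma$ is finite, since $K\ge1/4$ within each of the finitely many cells of $\mathcal Q(\gamma/4)$.
- If $\mathcal X$ is infinite, then $D_\gamma\to\infty$. Indeed, the uniform measure on $n$ distinct points has energy $1/n$ for small $\gamma$.
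- The infimum in Definition 4 may be taken over finitely supported measures. Indeed, the empirical measure of $n$ draws from $\nu$ has expected energy at most $\mathcal E(\nu)+1/n$.

**Proof of Theorem 4.** Write $D=D_\gamma$, take $c=1/4$, and fix $\eta\in(0,1/4]$. Lemma 1(ii) gives, for every Lipschitz $P$,

$$e_c(x)\ge\frac{T\,K\mu(x)}{2\ln T}.\tag{21}$$

Equality holds if $f\equiv1/2$, because the maximum in (1) is then attained at $s=\gamma/2$.

*Upper bound.* For $\tau>0$ let $F=\{x:K\mu(x)<\tau\}$. By the definition of $D$,

$$\frac{\mu(F)^2}D\le\iint_{F\times F}K\,d\mu\,d\mu\le\tau\mu(F).$$

So $\mu(F)\le D\tau$. Now suppose $T\ge(1+\eta)\,2D\ln D/(1-\beta)$. By (21), and since $\ln T/T$ is decreasing for large $T$,

$$\mu\{e_c<1+\eta/2\}\le\frac{2(1+\eta/2)D\ln T}T\le(1+o(1))\,\frac{1+\eta/2}{1+\eta}\,(1-\beta).$$

This is below $1-\beta$ by a fixed margin. Apply Theorem 2(a) with a small enough fixed $\epsilon$, together with Markov's inequality. For small $\gamma$, we get $\mu(R_\gamma)\ge\beta$ with probability greater than $1-\delta/2$, uniformly over $P$ and all such $m$. Theorem 1 then gives success.

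*Lower bound.* Let $m=\lfloor(1-\eta)\,2D\ln D/((1-\beta)\gamma^2)\rfloor$. Choose a finite set that carries a measure of energy $(1+o(1))/D$, and let $\nu$ minimize the energy on this set. The first-order condition for a minimum gives

$$K\nu(x)=\mathcal E(\nu)=(1+o(1))/D\qquad\text{for all }x\in\mathrm{supp}\,\nu.$$

In particular, each cell of $\mathcal Q(\gamma/4)$ has $\nu$-mass at most $4\mathcal E(\nu)$. So for any $x_0$ we have $\nu(B(x_0,\gamma/2))\le4N(4)\mathcal E(\nu)=o(1)$.

Choose $\beta'\in(0,\beta)$ with $(1-\eta)(1-\beta')/(1-\beta)<1-\eta/2$. Let $\mu$ be $(1-\beta')\nu$ plus an atom of mass $\beta'$ at $x_0$, and let $f\equiv1/2$. Every point is $1/4$-regular. On $\mathrm{supp}\,\nu\setminus B(x_0,\gamma/2)$, equality in (21) gives

$$e_c(x)=(1+o(1))\,\frac{(1-\eta)(1-\beta')}{1-\beta}\le1-\eta/2.$$

This set has mass $1-\beta'-o(1)$. If $\mu(R_\gamma)\ge\beta$, then $R_\gamma$ meets it in mass at least $\beta-\beta'-o(1)$. Apply Theorem 3(a) with $\eta/2$ and with $\epsilon<\min\{\beta-\beta',1-\delta,1/4\}$. It shows that every learner fails on some Lipschitz distribution with marginal $\mu$. Since $\eta$ was arbitrary, the theorem follows. ∎

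**Proof of Theorem 5.** Let $K_0(u)=(1-|u|)_+^2$. Let $F(L)$ be the inverse minimal energy on $[0,L]^d$ for the kernel $K_0(x-y)$. Then $D_\gamma=F(2\lambda/\gamma)$.

*Existence of the constant.* Partition $[0,L]^d$ into $n=\lceil L/L_0\rceil^d$ sets $Q$, each contained in a cube of side $L_0$. Since $K_0\ge0$, any $\nu$ has energy at least

$$\sum_Q\frac{\nu(Q)^2}{F(L_0)}\ge\frac1{nF(L_0)}.$$

So $F(L)\le\lceil L/L_0\rceil^dF(L_0)$. Hence $F(L)/L^d$ converges to its infimum, which we call $\Gamma_d$. Put

$$k_d=\int K_0=\frac{2V_d}{(d+1)(d+2)}.$$

The uniform measure has energy $(k_d+o(1))/L^d$, so $\Gamma_d\ge1/k_d>0$. Theorem 4 now gives the stated formula with $C_d=2^{d+1}d\,\Gamma_d$. Note that $C_d^0=2^{d+1}d/k_d$.

We use the following result [Askey, 1973, Golubov, 1981]: $(1-|u|)_+^s$ is positive definite on $\mathbb R^d$ if and only if $s\ge(d+1)/2$. Thus $K_0$ is positive definite exactly when $d\le3$.

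*The case $d\le3$.* Let $\nu_0$ be Lebesgue measure on $[-1,L+1]^d$. Its energy is at most $k_d(L+2)^d$. Its mutual energy with any probability measure $\nu$ on $[0,L]^d$ is $k_d$. Positive definiteness allows Cauchy–Schwarz, which shows that $\nu$ has energy at least $k_d/(L+2)^d$. So $\Gamma_d=1/k_d$.

*The case $d\ge4$.* By Bochner's theorem, $\hat K_0(\xi)=\int K_0(u)\cos(\xi\cdot u)\,du$ is negative for some $\xi\ne0$. Let $\nu$ have density proportional to $1+\cos(\xi\cdot x)$ on $[0,L]^d$. On $\mathbb R^d$, convolving this function with $K_0$ gives $k_d+\hat K_0(\xi)\cos(\xi\cdot x)$. The boundary layer of the cube has volume $O(L^{d-1})$, so $\nu$ has energy

$$\big(k_d+\hat K_0(\xi)/2+o(1)\big)/L^d.$$

Hence $\Gamma_d>1/k_d$.

*Sphere packing.* The uniform measure on $n$ points at pairwise distances at least $1$ has energy $1/n$. So $\Gamma_d\ge\pi_d$.

For the converse, let $b\in(0,1)$, and let $n_b$ be the largest size of a subset of $[0,L]^d$ with pairwise distances at least $b$. The theorem of Motzkin and Straus [1965] states that two independent draws from a distribution on the vertices of a finite graph are equal or adjacent with probability at least the inverse of its independence number. So $(\nu\times\nu)\{|x-y|<b\}\ge1/n_b$ for every finitely supported $\nu$. This gives $F(L)\le n_b/(1-b)^2$, and hence $\Gamma_d\le\pi_d\,b^{-d}(1-b)^{-2}$. With $b=d/(d+2)$ we get $\Gamma_d\le\pi_d\,e^2(d+2)^2/4\le2(d+2)^2\pi_d$. ∎

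## E FIXED DISTRIBUTIONS

**Lemma 2.** *In the setting of Theorem 6, the following hold for $\mu$-almost every $x$. For each $c$, the evidence $e_c(x)$ has a limit $e_c^\infty(x)\in[0,\infty]$ as $\gamma\to0$. As $c\downarrow0$, this limit increases to $a/\kappa(x)$. If $\kappa(x)>0$, then $x$ is $c$-regular for all small $c$.*

*Proof.* We have $m/\ln T=(1+o(1))(a/d)\gamma^{-(d+2)}$. At almost every point of the singular part of $\mu$, the ratio $\mu(B(x,r))/r^d$ tends to infinity. At such points Lemma 1(ii) gives $e_c(x)\to\infty$.

Let $x\in\mathcal X_0$ and $v=\nabla f(x)/\lambda$, so that $|v|\le1$. Substitute $y=x+\gamma u/\lambda$. Then $\rho_x^\pm(y)/\gamma\to|u|\pm v\cdot u$ uniformly on $|u|\le1/c$. On this ball, the image of $(\lambda/\gamma)^d\mu$ converges to $p(x)\mathrm{Leb}$ in total variation. So the two integrals in (1), divided by $\gamma^{d+2}$, converge uniformly in $s/\gamma$. By the symmetry $u\mapsto-u$, their limits cross at $s/\gamma=1/2$. Thus

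$$e_c^\infty(x)=\frac{a\,p(x)}{2d\lambda^d\max\{\sigma^2(x),c\}}\int_{|u|\le1/c}\big(\tfrac12-|u|-v\cdot u\big)_+^2\,du.$$

For $|v|<1$, the set $\{|u|+v\cdot u\le1\}$ is an ellipsoid. It has one semi-axis $(1-|v|^2)^{-1}$ and $d-1$ semi-axes $(1-|v|^2)^{-1/2}$. By homogeneity, the integral over all of $\mathbb R^d$ is

$$2^{-(d+2)}\,k_d\,(1-|v|^2)^{-(d+1)/2}.$$

For $|v|=1$ that set has infinite volume, and the integral is infinite. Monotone convergence gives $e_c^\infty(x)\uparrow a/\kappa(x)$ in all cases.

Finally, suppose $\kappa(x)>0$. Then $\sigma^2(x)>0$ and $|v|<1$. So there are $r_0,b>0$ such that $|f(y)-f(x)|\le(1-b)\lambda|y-x|$ for $|y-x|\le r_0$. For more distant $y$, following the segment from $x$ gives

$$|f(y)-f(x)|\le\lambda(|y-x|-br_0)\le(1-br_0/\sqrt d)\,\lambda|y-x|.$$

So $x$ is $c$-regular for small $c$. ∎

**Lemma 3.** *Let $f\in C^1([0,1]^d)$, put $b_d=24(1+d/4)$, and fix $\ell\ge2$. As $m\to\infty$, the $\ell$-th pilot of Algorithm 2 has the following properties.*

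*(i) With probability $1-o(1)$, $\ |\tilde f-f|\le2b_d\varepsilon_m/\ell$ on its domain $G$.*

*(ii) For fixed $L>0$ and $x\in\mathcal X_0$ with $p(x)>1/\ell$, we have $B(x,L\varepsilon_m)\subseteq G$ with probability $1-o(1)$.*

*Proof.* (i) On a kept cube, $\tilde f(x)=\sum_iw_i(x)Y_i$, where

$$w_i(x)=\psi(x)^\top\Psi_Q^{-1}\psi(X_i),\qquad|w_i(x)|\le b_d/n_Q.$$

These weights reproduce affine functions. Since $\nabla f$ is uniformly continuous, $f$ is within $o(h)$ of an affine function on each cube, uniformly over the cubes. The bias is therefore at most $(1+b_d)\,o(h)=o(\varepsilon_m)$.

The noise term $\sum_iw_i(x)(Y_i-f(X_i))$ is affine in $x$, so its absolute value is largest at a vertex of the cube. Condition on the instances. By Hoeffding's inequality, at a given vertex this absolute value exceeds $b_d\sqrt{\ln m/n_Q}$ with probability at most $2m^{-2}$. There are at most $m$ kept cubes, each with $2^d$ vertices. For each of them,

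$$\frac{\ln m}{n_Q}\le\frac{\ell\ln m}{nh^d}=(1+o(1))\,\ell^{2-4d}\varepsilon_m^2\le(1+o(1))\,\frac{\varepsilon_m^2}{\ell^2}.$$

A union bound proves (i).

(ii) The ball meets a bounded number of cubes, all within distance $O(h)$ of $x$. Since $x\in\mathcal X_0$, each has mass $(p(x)+o(1))h^d$, and its conditional law is at total variation distance $o(1)$ from uniform. Also $nh^d\to\infty$. By Chebyshev's inequality, in probability,

$$\frac{n_Q}{nh^d}\to p(x),\qquad\frac{\Psi_Q}{n_Q}\to\mathrm{diag}\big(1,\tfrac1{12},\dots,\tfrac1{12}\big).$$

So all these cubes are kept with probability $1-o(1)$. ∎

**Proof of Theorem 6.** Fix a small $\epsilon'>0$. We use the following consequence of bounded convergence. If $e_c^\infty$ satisfies a strict inequality on a set, then $e_c$ satisfies it on all of that set except for mass $o(1)$.

(a) By Lemma 2, we can choose $c,\eta$ so that $e_c^\infty>1+\eta$ on all of $\{\kappa<a\}$ except for mass $\epsilon'$. Apply Theorem 2(a) to the first run of Algorithm 2. The expected untrusted mass in $\{\kappa<a\}$ is at most $2\epsilon'+o(1)$.

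(b) Part (a) covers $\{\kappa=0\}$. By Lemma 2, we can choose $c,\eta$ so that $\sigma^2\ge c$ and $e_c^\infty>1/4+2\eta$ on all of $\{0<\kappa<4a\}$ except for mass $\epsilon'$. Let $\zeta$ be given by Theorem 2(b) for $c,\eta,\epsilon'$. It does not depend on the confidence parameter.

The ratio $\gamma/\varepsilon_m$ tends to a positive constant. We can therefore fix $\ell\ge1/\epsilon'$ so large that $2b_d\varepsilon_m/\ell\le\zeta\gamma$ eventually, and $(1-1/\ell)(1/4+2\eta)>1/4+\eta$. The points of $\mathcal X_0$ with $p\le1/\ell$ have mass at most $\epsilon'$.

The evidence for the $\ell$-th run tends to $(1-1/\ell)e_c^\infty$. Condition on its pilot, which is independent of its sample. Lemma 3 and Theorem 2(b) bound the expected untrusted mass in $\{0<\kappa<4a\}$ by $3\epsilon'+o(1)$.

(c) By Lemma 2, we can choose $c,\eta$ so that all of $\{\kappa>4a\}$, except for mass $\epsilon'$, consists of $c$-regular points with $e_c^\infty<1/4-\eta$. By Theorem 3(b), for small $\gamma$, the trusted mass in $\{\kappa>4a\}$ exceeds $3\epsilon'$ with probability at most $\delta+\epsilon'$.

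Letting $\epsilon'\to0$ proves all three parts. ∎

**Proof of Corollary 2.** If $\kappa(x)\ge4a$, then $x\in\mathcal X_0$ and $p(x)\le C_d^0\lambda^d/(4a)$. So $\mu\{\kappa\ge4a\}\le C_d^0\lambda^d/(4a)$, which is less than $1-\beta$ when $a>a_0$. Theorem 6(b) and the validity of Algorithm 2 give success.

If $a<a_0$, choose $\beta'\in(0,\beta)$ with $C_d^0\lambda^d/(1-\beta')>4a$. Let $f\equiv1/2$, and let $\mu$ be $(1-\beta')\mathrm{Leb}$ plus an atom of mass $\beta'$. Then $\mu\{\kappa>4a\}=1-\beta'$. By Theorem 6(c), a $\delta$-valid learner has $\mu(R_\gamma)\ge\beta$ with probability at most $\delta+o(1)$. This is eventually less than $1-\delta$. ∎
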